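# Iterated Unbiased Sparsification Is Optimal for Summing over Random Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum over the paths of a weighted tree can be estimated without bias by moving down one level at a time and randomly sparsifying the weights to $m$ nonzero entries. The best way to perform a single sparsification is known. We show that on a random tree, repeating this myopic step is globally optimal in two senses. Among unbiased strategies of width $m$, it minimizes every convex loss at every horizon. Among *all* nonnegative unbiased estimators that inspect $m$ vertices per level on average, even those that backtrack and know the law of the tree, it asymptotically minimizes the expected logarithmic error per level. We determine that error, with its leading constant, in every phase of the tree. Its order is $1/m$, $(\log m)/m$, $m^{1-\alpha}$ or $1/\log^2 m$. At the freezing transition it is one quarter of the Brunet–Derrida correction, so greedy beam search needs width $m^{2-o(1)}$ to compete.

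## I. Introduction

Consider a rooted tree with a nonnegative weight on each edge. The weight of a vertex is the product of the edge weights above it, and $Z_T$ is the total weight at depth $T$. We wish to estimate $Z_T$ without bias, but can afford to inspect only about $m$ vertices per level. Which ones should we inspect, and how accurate can the answer be?

Versions of this question appear in several fields.

1) In *particle filtering* with discrete hidden states, $Z_T$ is a likelihood. Fearnhead and Clifford [2] extend each of $m$ particles in all possible ways and then thin the result to $m$ particles. This gives an unbiased likelihood estimate [3]. Their thinning rule minimizes the squared error of one step. Barnes et al. [1] proved that the same rule minimizes every convex permutation-invariant divergence. That theorem and its relatives [4], [5] concern a single step, which need not determine the quality of a whole run. Trojan et al. [6] point out this gap for greedy thinning.

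2) In *approximate counting and sequence modeling*, Knuth's estimator [7] is the case $m=1$, and stochastic beam search [8] is a wider variant. The standard figure of merit $\mathbf E\log(Z_T/\hat Z)$ is the gap in the variational bound used to train such models [9].

3) In *statistical physics*, a tree with independent weights is a directed polymer [10], and keeping the $m$ heaviest vertices is a branching random walk with selection. Brunet and Derrida [11] predicted that selection slows its growth by a constant times $1/\log^2m$, and Bérard and Gouéré [12] proved it. Aldous [13] and Pemantle [14] bounded the cost of finding one heavy path. Power-law regimes resembling ours occur for "semipushed" fronts [15], [16].

We solve the problem for trees with independent weights. To our knowledge, neither the optimality of the rule of [1], [2] over many steps, nor its long-run error, nor a matching bound for general estimators was previously known.

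### A. Sparsification by Roulette

Write $\|p\|=\sum_ip_i$ for a nonnegative vector $p$. A *roulette at level $l$* leaves the entries $p_i\ge l$ alone. It raises each smaller entry to $l$ with probability $p_i/l$, and otherwise sets it to zero. Unless stated otherwise, we use systematic sampling as in [1, Section I-A], so that the number of raised entries is the floor or ceiling of its mean.

If $p$ has more than $m$ nonzero entries, let $l(p)$ solve $\sum_i\min(1,p_i/l)=m$. Then $l(p)\le\|p\|/m$. The roulette at this level is the algorithm US-PI of [1]. It preserves $\|p\|$ and leaves exactly $m$ nonzero entries. If $p$ is already $m$-sparse, US-PI does nothing and we put $l(p)=0$. In both cases the sorted output is the deterministic vector
$$y(p)=\big(\max(p_{(i)},l(p))\big)_{i\le m},\qquad p_{(1)}\ge p_{(2)}\ge\cdots.$$

### B. Estimating a Sum over a Tree

Fix $b\ge2$. Each vertex of the $b$-ary tree carries the vector of weights of the edges to its children. Let $z_v$ be the weight of vertex $v$, so that $Z_T=\sum_{|v|=T}z_v$. In a *random tree*, these vectors are independent copies of $A=(A_1,\dots,A_b)$. We assume that $|\log A_i|\le B$ for some constant $B$, and that $\sum_iA_i$ is not constant.

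**Definition I.1.** An *estimator* is a randomized algorithm that queries vertices and outputs a number $\hat Z\ge0$. A query reveals the vector at a vertex. Vertices may be queried in any adaptive order in which parents precede children. The estimator is *sound* if the mean of $\hat Z$ is at most $Z_T$ for every fixed assignment of nonnegative weights.

Unbiased estimators are sound. Soundness is required on every tree, while accuracy is measured on a random one.

**Definition I.2.** A *beam strategy of width $m$* starts with a particle of weight $1$ at the root. At step $t$, it replaces each particle by its $b$ children, multiplying by the edge weights, and obtains a vector $p^{(t)}$. Using anything seen so far, it then draws a nonnegative $m$-sparse vector $w^{(t)}$. The strategy is *unbiased* if the conditional mean of $w^{(t)}$ equals $p^{(t)}$, and *sound* if that mean is coordinatewise at most $p^{(t)}$. It outputs $\|w^{(T)}\|$.

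Such a strategy makes at most $mT$ queries. Conditioning on the tree and on successive steps shows that it is an unbiased, respectively sound, estimator. The method of [2] is the following special case.

> **Algorithm.** *Iterated Unbiased Sparsification (IUS).*
> Start with weight $1$ at the root. For $t=1,\dots,T$, replace the particles by their children and apply US-PI with width $m$. Return the total weight $\hat Z_T$.

IUS uses neither the horizon nor the law of $A$. Section II shows that it is exactly optimal among beam strategies. Section III shows that it is asymptotically optimal among all sound estimators.

## II. Beam Strategies

The future cost of a weight vector is a complicated function. However, the theorem of [1] does not require us to know this function, provided that it is convex and permutation-invariant. The key observation is that both properties survive a step of IUS.

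Call a Borel function $F:\mathbb R^m_{\ge0}\to(-\infty,\infty]$ a *cost* if it is convex and invariant under permutations. We apply $F$ to an $m$-sparse vector by listing its $m$ largest entries.

**Lemma 1.** *Let $F$ be a cost.*

*(a) If $Q\ge0$ is $m$-sparse and $\mathbf EQ=p$, then $\mathbf EF(Q)\ge F(y(p))$.*

*(b) The function $F\circ y$ is convex and permutation-invariant.*

*(c) If $F$ is coordinatewise nonincreasing, then so is $F\circ y$, and (a) holds whenever $\mathbf EQ\le p$.*

Part (a) is a form of [1, Theorem 1].

**Theorem 1.** *On a random tree, for all $m$ and $T$ and every cost $F$, IUS minimizes $\mathbf EF(w^{(T)})$ among unbiased beam strategies of width $m$. In particular, its output is the smallest in convex order. If $F$ is nonincreasing, IUS is also optimal among sound beam strategies of width $m$.*

**Lemma 2.** *For IUS, the limit $\Delta_m=\lim_{T\to\infty}-\frac1T\mathbf E\log\hat Z_T$ exists. Every sound beam strategy of width $m$ satisfies $-\frac1T\mathbf E\log\hat Z\ge\Delta_m$ at every horizon $T$.*

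*Proofs.* See Appendix A. ∎

Lemma 2 allows us to bound the error of IUS by analyzing any more convenient strategy.

## III. Arbitrary Estimators

### A. Phases of the Tree

Let $\kappa(s)=\log\mathbf E\sum_iA_i^s$, and let $\theta$ minimize $\kappa(s)/s$ on $(0,1]$. Rescaling all edge weights does not affect relative errors, so we normalize to $\kappa(\theta)=0$. There are three phases:

- *diffuse*, if $\theta=1$ and $\kappa'(1)<0$;
- *critical*, if $\theta=1$ and $\kappa'(1)=0$;
- *frozen*, if $\theta<1$, in which case $\kappa'(\theta)=0$.

Define a random variable $\xi$ by $\mathbf Ef(\xi)=\mathbf E\sum_iA_i^\theta f(\theta\log A_i)$. It has mean $\theta\kappa'(\theta)$ and variance $\sigma^2=\theta^2\kappa''(\theta)$. Let $S_t$ be the random walk with steps distributed as $\xi$ and $S_0=0$. If $v_j$ is the ancestor of $v$ at depth $j$, induction gives the usual many-to-one formula
$$\mathbf E\sum_{|v|=t}z_v^\theta\, f\big((\theta\log z_{v_j})_{j\le t}\big)=\mathbf Ef\big((S_j)_{j\le t}\big).\tag{1}$$

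In the diffuse phase, put
$$\alpha=\sup\{s:\kappa(s)\le0\}\in(1,\infty],\qquad \gamma=\min(\alpha,2),\qquad M=\sup_{t\ge0}S_t,$$
$$K=\frac{m}{\mathbf Ee^{-M}},\qquad J=\mathbf E\big(1-e^{(\gamma-1)(M+\xi)}\big)_+,$$
where $\xi$ is independent of $M$. When $\alpha\le2$, we assume that $\xi$ is not supported on a lattice $d\mathbb Z$.

We use two known facts about this phase. First, $Z_T$ converges almost surely and in $L^1$ to a limit $W$ with $\mathbf EW=1$ [17]. Second, if $\alpha\le2$, then $x^\alpha\Pr(W>x)$ tends to a constant $c_W\in(0,\infty)$ as $x\to\infty$ [18].

### B. The Optimal Loss

Define
$$\Delta_m^*=\liminf_{T\to\infty}\ \inf_{\hat Z}\ -\tfrac1T\mathbf E\log\hat Z,$$
where the infimum is over all sound estimators that make at most $mT$ queries in expectation. Clearly $\Delta_m^*\le\Delta_m$.

**Theorem 2.** *As $m\to\infty$, we have $\Delta_m^*\sim\Delta_m$, and*
$$\Delta_m\sim\begin{cases}
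\dfrac{\operatorname{Var}(\sum_iA_i)\,\mathbf Ee^{M}\,\mathbf Ee^{-M}}{2m}&\text{diffuse, }\alpha>2,\\[2ex]
\dfrac{c_WJ\log m}{K}&\text{diffuse, }\alpha=2,\\[2ex]
\dfrac{\pi c_WJ}{\sin(\pi(\alpha-1))}\,K^{1-\alpha}&\text{diffuse, }1<\alpha<2,\\[2ex]
\dfrac{\pi^2\sigma^2}{8\log^2m}&\text{critical},\\[2ex]
\dfrac{\pi^2\sigma^2}{2\theta\log^2m}&\text{frozen}.
\end{cases}$$

*Proof.* See Appendices B and C. ∎

Jensen's inequality and $Z_T^\theta\le\sum_{|v|=T}z_v^\theta$ give $\mathbf E\log\hat Z_T\le\mathbf E\log Z_T\le0$. Since $\Delta_m\to0$, it follows that $\mathbf E\log Z_T=o(T)$. Thus $\Delta_m$ and $\Delta_m^*$ are the long-run values of the *loss* $\frac1T\mathbf E\log(Z_T/\hat Z)$.

All five cases occur, as $\beta$ increases, on the binary tree with independent edge weights $e^{\beta U}$ and $U$ uniform on $[0,1]$. The frozen constant is the one found for greedy selection in [11], [12]. At criticality, the roulette reflects the walk $S_t$ at the bottom of the beam, whereas greedy selection absorbs it. This accounts for the factor of four.

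**Corollary 1.** *In the critical phase, suppose an estimator makes $mT$ queries in expectation and outputs the total weight of the depth-$T$ vertices it has seen. Its long-run loss is at least $(4-o(1))\Delta_m$. Such an estimator therefore needs $m^{2-o(1)}$ queries per level to match IUS of width $m$.*

*Proof.* Let $z_*$ be the largest weight seen at depth $T$. The expected logarithm of the output is at most $\mathbf E\log z_*+\log(bmT)$. Squaring every edge weight gives a frozen tree with $\theta=1/2$ and the same $\sigma$. On that tree $z_*^2$ is a sound estimator, so Theorem 2 applies to it. ∎

### C. Changing the Tree

For the lower bounds, we construct a second random tree whose sum is much smaller, but which looks nearly the same to any estimator.

**Lemma 3.** *Let $P$ be the law of the random tree, and let $\tilde P$ be any law on nonnegative weights. For a sound estimator, let $\mathrm{KL}$ be the Kullback–Leibler divergence of its transcript under $P$ from its transcript under $\tilde P$. Then for $0<s\le1$,*
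$$s\,\mathbf E\log\hat Z\le\mathrm{KL}+\log\tilde{\mathbf E}\sum_{|v|=T}z_v^s.$$

*Proof.* Include the estimator's random seed in the transcript. The variational formula for relative entropy gives $\mathbf E\log\hat Z^s\le\mathrm{KL}+\log\tilde{\mathbf E}\hat Z^s$. Soundness and concavity give $\tilde{\mathbf E}\hat Z^s\le\tilde{\mathbf E}Z_T^s\le\tilde{\mathbf E}\sum_vz_v^s$. ∎

## IV. Generalizations and Open Questions

The proof of Theorem 1 allows the law of $A$ to depend on the level. By conditioning, it also allows that law to depend on a random environment shared by all vertices of a level.

In a general hidden Markov model, a particle's future depends on its state, and our theorems do not apply. For finitely many states, we expect the right method to be IUS with each weight multiplied by a function of the state. Is that method again optimal among all sound estimators?

It would also be interesting to find the crossover between the last three cases of Theorem 2, for trees within $O(1/\log m)$ of criticality. Finally, we do not know whether Theorem 1 extends, at finite $m$, to unbiased estimators of width $m$ whose output is an arbitrary function of their observations.

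## Appendix A: Proofs for Beam Strategies

### A. Proof of Lemma 1

(a) Let $a\in\mathbb R^m$ be the mean of the decreasing rearrangement of $Q$, and let $h$ count the entries of $p$ above $l(p)$. Both $a$ and $y(p)$ sum to $\|p\|$. For $k\le h$,
$$a_1+\dots+a_k\ge p_{(1)}+\dots+p_{(k)}.$$
For $h\le k\le m$, the partial sums of $a$ are concave in $k$, while those of $y(p)$ are affine. Hence $a$ majorizes $y(p)$, so $y(p)$ is a convex combination of permutations of $a$. It follows that $\mathbf EF(Q)\ge F(a)\ge F(y(p))$.

(b) Apply US-PI to $p$ with probability $t$ and to $p'$ otherwise. The result has mean $tp+(1-t)p'$, so (a) gives convexity. Permutation invariance is clear.

(c) Both $l(p)$ and the $p_{(i)}$ are nondecreasing in $p$, so $F\circ y$ is nonincreasing. If $\mathbf EQ\le p$, then $\mathbf EF(Q)\ge F(y(\mathbf EQ))\ge F(y(p))$. ∎

### B. Proof of Theorem 1

Let $A^{(1)},\dots,A^{(m)}$ be independent copies of $A$. Put $F_T=F$ and
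$$F_{t-1}(w)=\mathbf E\,F_t\Big(y\big((w_iA^{(i)}_j)_{i\le m,\,j\le b}\big)\Big).$$
The argument of $y$ is linear in $w$, and the $A^{(i)}$ are exchangeable. By Lemma 1(b) and backward induction, every $F_t$ is a cost.

For any unbiased strategy, the edge weights below the current particles are independent of the past. Lemma 1(a) therefore gives
$$\mathbf E\big[F_t(w^{(t)})\mid\text{the first }t-1\text{ steps}\big]\ge F_{t-1}(w^{(t-1)}),$$
with equality for IUS. Thus $\mathbf EF(w^{(T)})\ge F_0(e_1)$, again with equality for IUS. The claim about sound strategies follows in the same way from Lemma 1(c). ∎

### C. Proof of Lemma 2

Let $\ell_T(w)$ be the mean of $-\log\|w^{(T)}\|$ when IUS starts from $w$. By the preceding proof, $\ell_T$ is a cost. It also satisfies $\ell_T(cw)=\ell_T(w)-\log c$. Since $w$ is a convex combination of the vectors $\|w\|e_i$,
$$\ell_T(w)\le\ell_T(e_1)-\log\|w\|.$$
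Consequently $\ell_T(e_1)$ is subadditive in $T$, and $\ell_T(e_1)/T$ converges to its infimum. Now apply Theorem 1 to the nonincreasing cost $-\log\|w\|$. ∎

## Appendix B: The Critical and Frozen Phases

Here $\mathbf E\xi=0$ and $\sigma>0$. Put $\nu=\pi/2$ in the critical phase and $\nu=\pi$ in the frozen phase. The claimed loss is $\sigma^2\nu^2/(2\theta\log^2m)$.

Fix $\varepsilon\in(0,1/2)$ and take $m$ large. We use trigonometric test functions, as is customary since [11]. Taylor expansion gives, uniformly in $u$,
$$\mathbf E\cos(u+\omega\xi)=(1-\sigma^2\omega^2/2)\cos u+O(\omega^3).\tag{2}$$

### A. The Upper Bound

Let $\omega=(1+\varepsilon)\nu/\log m$ and $\lambda=(1+\varepsilon)\sigma^2\omega^2/2$. Define
$$h(x)=\cos(\omega(x-x_0))+\sqrt\omega,\qquad g(x)=e^xh(x).$$
In the critical phase, take $x_0=0$. In the frozen phase, choose $\omega x_0\in(\pi/2,\pi)$ so that $h(0)=\omega^2$. If $L$ is the first positive zero of $h$, then $\omega L\to\nu$, so $e^L=m^{1/(1+\varepsilon)+o(1)}$.

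We use a level $l$ that shrinks by the factor $e^{-\lambda/\theta}$ at each step. A particle of weight $w$ has *height* $x=\theta\log(w/l)$ and *score* $g(x)$. Suppose $x\in[0,L)$. By (1) and (2), the expected total score of its children is
$$e^{x+\lambda}\,\mathbf Eh(x+\xi+\lambda)\ge e^\lambda(1-\sigma^2\omega^2/2)\,g(x)\ge(1+\varepsilon\sigma^2\omega^2/4)\,g(x).\tag{3}$$
In the first inequality, the constant $\sqrt\omega$ leaves a surplus of $\sigma^2\omega^{5/2}/2$, which absorbs the $O(\omega^3)$ errors.

We modify the children in two ways, neither of which lowers the expected score.

First, apply a roulette at level $l$, using independent coins. A child at height $x\in[-B,0)$ then has expected score $e^{x/\theta}h(0)$. This is at least $g(x)$ in the critical phase because $h(x)\le h(0)$. It is at least $g(x)$ in the frozen phase because
$$h(x)\le\omega^2+\omega x/2\le\omega^2(1+x/\theta)\le h(0)e^{x/\theta}.$$

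Second, if a child has $x>0$ and $g(x)<g(0)$, lower its weight to $l$. Afterward all heights lie in $[0,L)$ and all scores lie in $[\omega^2,2e^L]$.

Now we define a sound strategy. Expand the first $\lceil\log_bm\rceil$ levels in full and keep $m$ vertices. Reserve one of them, and follow a fixed path below it until the end. Lower the weights of the others to the initial level $l=e^{-B\lceil\log_bm\rceil}$. Their total score is at least $N=\omega^2m/2$.

At each later step, branch, make the two modifications, and discard particles until the total score lies in $[N,N+2e^L]$. At most $m/2+o(m)$ particles remain. If the score is below $N$ before discarding, declare failure and keep only the reserve.

Before discarding, the score is a sum of independent terms in $[0,2be^L]$, one for each parent. By (3), its mean is at least $(1+\varepsilon\sigma^2\omega^2/4)N$. Chebyshev's inequality bounds the chance of failure in one step by $O(e^L/(\omega^4N))$, which is at most $m^{-c}$ for some $c>0$.

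Take $T=\lceil\log^4m\rceil$. Without failure, the output is at least the final level. With failure, the reserve still has weight at least $e^{-BT}$. Hence
$$-\mathbf E\log\hat Z\le\lambda T/\theta+O(\log m)+BT^2m^{-c}.$$
Lemma 2 gives $\Delta_m\le(1+o(1))\lambda/\theta$. Now let $\varepsilon\to0$.

### B. The Lower Bound

Let $L=(1+\varepsilon)\log m$. Give the root height $0$. Say that a vertex of height $x$ *overflows* if $x>L$. Put $\bar x=0$ in that case, and $\bar x=x$ otherwise. The children of the vertex have heights $(\bar x+\theta\log A_i)_+$.

Under $\tilde P$, each overflowing vertex has its vector replaced by zero with probability $1-e^{-2L}$. Otherwise vectors are drawn as under $P$.

By the chain rule, $\mathrm{KL}$ equals $2L$ times the expected number of queried overflowing vertices. For such a vertex $u$, let $v$ be its last proper ancestor with $\bar x=0$. Then $v$ was queried, and $u$ is the first vertex on its path below $v$ with $(z_u/z_v)^\theta>e^L$. By (1), a vertex has at most $e^{-L}$ such descendants in expectation. The decision to query $v$ is independent of its subtree. Therefore
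$$\mathrm{KL}\le2L\cdot mTe^{-L}=2LTm^{-\varepsilon}.\tag{4}$$

Let $\delta=\min(\varepsilon,1/\theta-1)$ and $s=\theta(1+\delta)\le1$. Let $X_t$ be the height process driven by the steps of $S_t$, and let $O_t$ count its overflows before time $t$. By (1),
$$\tilde{\mathbf E}\sum_{|v|=T}z_v^s=\mathbf Ee^{\delta S_T-2LO_T}.$$

Put $\omega=(\nu-2\varepsilon)/L$ and $\lambda=(1-\varepsilon)\sigma^2\omega^2/2$, and define
$$h(x)=\cos(\omega x+\pi/2-\nu+\varepsilon).$$
On $[-B,L+B]$ we have $h\ge\varepsilon/2$. Thus (2) gives $\mathbf Eh(x+\xi)\le e^{-\lambda}h(x)$ on $[0,L]$. Moreover,
$$e^{\delta x}h(0)\le h(x)\qquad(-B\le x\le0).\tag{5}$$
In the critical phase, (5) holds because $\delta=0$ and $h$ decreases on $[-B,0]$. In the frozen phase, it holds because $|h'/h|\le2\omega/\varepsilon\le\delta$.

Consider $U_t=e^{\delta(S_t-X_t)-2LO_t}h(X_t)$. Resetting the height at an overflow multiplies $U_t$ by at most $(2/\varepsilon)e^{\delta(L+B)-2L}\le1$. A step from height $x\le L$ changes $S_t-X_t$ by $\min(x+\xi,0)$. By (5), therefore,
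$$\mathbf E[U_{t+1}\mid S_0,\dots,S_t]\le e^{-\lambda}U_t.$$
Since $X_T\le L+B$, we obtain $\tilde{\mathbf E}\sum_vz_v^s\le Ce^{-\lambda T}$, with $C$ independent of $T$. Lemma 3 and (4) now give $\Delta_m^*\ge(\lambda-2Lm^{-\varepsilon})/s$. Letting $m\to\infty$ and then $\varepsilon\to0$ completes the proof in these two phases. ∎

## Appendix C: The Diffuse Phase

### A. Preliminaries

Let $W_i$ be independent copies of $W$, and write $W_w=\sum_iw_iW_i$. Splitting the tree at its root shows that $W_A$ has the law of $W$. Define
$$\varphi(s)=-\log\mathbf Ee^{-sW},\qquad\psi(s)=s-\varphi(s).$$
Both are nonnegative and vanish at $0$. The function $\varphi$ is increasing and concave, and $\psi$ is convex. Since $W_A\ge e^{-B}(W_1+W_2)$, we have $\varphi(s)\ge2\varphi(e^{-B}s)$. Hence $\varphi$ grows at least like a positive power of $s$.

If $\alpha>2$, then $Z_T$ is bounded in $L^2$ and $\operatorname{Var}W=\operatorname{Var}(\sum_iA_i)/(1-e^{\kappa(2)})$. If $\alpha\le2$, insert the tail of $W$ into
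$$\mathbf Ee^{-sW}-1+s=s\int_0^\infty(1-e^{-sx})\Pr(W>x)\,dx.$$
As $s\to0$, we obtain
$$\psi(s)\sim\begin{cases}\frac12\operatorname{Var}(W)\,s^2&\alpha>2,\\ c_Ws^2\log(1/s)&\alpha=2,\\ c_W\frac{\Gamma(2-\alpha)}{\alpha-1}s^\alpha&\alpha<2.\end{cases}$$
Consequently $\psi(ux)/\psi(x)\to u^\gamma$ as $x\to0$, uniformly for bounded $u$. Using also convexity and $\psi(s)\le s$, we get
$$\psi(ux)\le C(u+u^3)\psi(x),\qquad x^2\le C\psi(x)\qquad(u>0,\ 0<x\le1).\tag{6}$$

We shall prove that both $\Delta_m$ and $\Delta_m^*$ are asymptotic to
$$\Lambda=\Gamma(\gamma)\,JK\,\psi(1/K),$$
which tends to $0$. This gives the first three cases of Theorem 2. For $\alpha<2$, use Euler's reflection formula. For $\alpha>2$, use $J=(1-e^{\kappa(2)})\mathbf Ee^M$, which holds because $(M+\xi)_+$ has the law of $M$.

Finally, let $\tau=\min\{t\ge1:S_t\le0\}$, which has an exponential tail. The chain $X_{t+1}=(X_t+\xi_{t+1})_+$ has the law of $M$ as its stationary law, and $\tau$ is its return time to $0$. The cycle formula gives
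$$\mathbf E\sum_{t<\tau}e^{-S_t}=\mathbf E\tau\cdot\mathbf Ee^{-M},\qquad1-\mathbf Ee^{(\gamma-1)S_\tau}=J\,\mathbf E\tau.\tag{7}$$
In particular, $J>0$.

### B. The Upper Bound

Let $\Psi(w)=\mathbf E\log W_w$, which is at most $\log\|w\|$. Branching preserves $\Psi$ in expectation. If a roulette turns $p$ into $Q$, call $\Psi(p)-\mathbf E\Psi(Q)$ its *charge*. Charges are scale-invariant, and any strategy built from roulettes satisfies
$$-\mathbf E\log\hat Z\le-\mathbf E\log W+\text{expected total charge}.\tag{8}$$

**Lemma 4.** *Let $\|p\|=1$ and $l\le1/2$. A roulette at level $l$ has charge at most $C\psi(l)/l$. Suppose also that, as $m\to\infty$, the vector $p$ has $O(m)$ nonzero entries, $\max_ip_i\to0$, and $l\asymp1/m$. Then, with $y_i=p_i/l$, the charge is at most*
$$\Gamma(\gamma)\psi(l)\sum_{y_i<1}(y_i-y_i^\gamma)+o(\Lambda).$$

*Proof.* Let $f(s)=\mathbf Ee^{-sW_Q}$ and $f_0(s)=\mathbf Ee^{-sW_p}$. By Frullani's formula, the charge equals
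$$\int_0^\infty(f-f_0)\frac{ds}s\le\int_0^\infty f\log(f/f_0)\frac{ds}s.$$
The number of raised entries lies in an interval of length one. Hoeffding's lemma therefore gives
$$\log(f/f_0)\le H(s):=\sum_{y_i<1}\big(y_i\psi(sl)-\psi(sly_i)\big)+(sl)^2.$$
By (6), $0\le H(s)\le C(s+s^3)\psi(l)/l$. Since $\|Q\|\ge1/2$ and $\varphi$ is subadditive, $f(s)\le e^{-\varphi(s/2)}$. These two bounds prove the first claim.

Under the extra hypotheses, $f(s)\to e^{-s}$ for each $s$, and
$$H(s)=s^\gamma\psi(l)\sum_{y_i<1}(y_i-y_i^\gamma)+o(\Lambda).$$
Dominated convergence proves the second claim. ∎

Fix $\varepsilon\in(0,1)$ and put $K'=(1-\varepsilon)K$. Let $M_k=\max_{t\le k}S_t$, and choose $k$ so large that
$$K'\,\mathbf Ee^{-M_k}\le(1-\varepsilon/2)m,\qquad\mathbf E\big(1-e^{(\gamma-1)(M_k+\xi)}\big)_+\le(1+\varepsilon)J.$$
This choice does not depend on $m$.

Divide time into blocks of a fixed length $n>k+1$. At the start of a block, apply US-PI with width $\lfloor b^{-k}m\rfloor$, and fix $l=\|w\|/K'$. At each step of the block, branch, apply a roulette at level $l$, and then apply US-PI with width $m$.

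Within a block, the total weight changes by at most a constant factor. By Lemma 4, each operation has charge $O_n(\Lambda)$. The initial thinning and the first $k+1$ steps together have charge $O_k(\Lambda)$.

Call a block *bad* if, after the initial thinning, one particle holds more than a fraction $\Lambda^{1/4}$ of the weight. The next branching then multiplies the total weight by a bounded factor with mean $1$ and variance at least $\Lambda^{1/2}\operatorname{Var}(\sum_iA_i)$. This lowers the expected logarithm of the weight by at least $c\Lambda^{1/2}$, and no operation raises it. By (8), the expected long-run fraction of bad blocks is $O_n(\Lambda^{1/2})=o(1)$.

In any other block, every particle holds an $o(1)$ fraction of the weight throughout. By Chebyshev's inequality, the total weight stays within a factor $1+o(1)$ of its initial value with probability $1-o(1)$.

For the moment, omit the applications of US-PI with width $m$. After $t$ steps of the block,
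$$\mathbf E\sum_i\frac{w_i}{l}\,f\Big(\log\frac{w_i}l\Big)=K'\,\mathbf Ef(X_t),$$
where $X$ is the reflected chain above, with some initial law. For $t>k$, the variable $X_t$ stochastically dominates $M_k$. Hence the expected number of particles is at most $(1-\varepsilon/2)m$. Likewise, the mean of $\sum_{y_i<1}(y_i-y_i^\gamma)$ in the next step is at most $(1+\varepsilon)JK'$.

The number of particles at step $t$ has variance $O_n(m)$. Indeed, its conditional mean at an earlier step is a sum over the particles of a bounded function of their weights. In one step, that sum changes by $O_n(m)$ independent, centered, bounded terms and a bounded rounding error.

For $t\le k$ there are at most $m$ particles in any case. So with probability $1-o(1)$, the width never exceeds $m$ and the omitted applications of US-PI do nothing. Lemma 4 now bounds the long-run charge per step by
$$\Gamma(\gamma)(1+\varepsilon)JK'\psi(1/K')+O_k(\Lambda/n)+o(\Lambda).$$
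By (8) and Lemma 2, this bounds $\Delta_m$. Letting $m\to\infty$, then $n\to\infty$, and then $\varepsilon\to0$ gives $\Delta_m\le(1+o(1))\Lambda$.

### C. The Lower Bound

*Clusters.* The *exits* of a vertex $v$ are the first vertices, on the paths below $v$, whose weight is at most $z_v$. Its *cluster* consists of $v$ and the vertices strictly between $v$ and its exits. Taking the cluster of the root, then those of its exits, and so on, partitions the tree into independent, identically distributed clusters. Within a cluster, we measure weights relative to its top vertex.

Let $A'$ be the vector of exit weights, let $D=\|A'\|$, and write $\|w\|_\gamma^\gamma=\sum_iw_i^\gamma$. By (1) and (7),
$$\mathbf ED=1,\qquad\mathbf E\|A'\|_\gamma^\gamma=1-J\,\mathbf E\tau,\qquad\mathbf E|\text{cluster}|=\mathbf E\tau\cdot m/K.\tag{9}$$

*Three functionals.* Put $\eta=1/K$, and define
$$G(w)=\mathbf E\log(1+\eta W_w),\qquad R(w)=\mathbf E\frac1{1+\eta W_w},\qquad I(w)=G(w)+\log R(w).$$
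Jensen's inequality gives $I\ge0$. Replacing an entry of $w$ by its children preserves $G$ and $R$ in expectation.

Write $d=\|w\|$ and $r(w)=(1+\eta d)R(w)-1$. Let
$$e_w(u)=\mathbf Ee^{-u\eta W_w}-e^{-u\eta d}=e^{-u\eta d}\big(e^{\sum_i\psi(u\eta w_i)}-1\big).$$
Then
$$\log(1+\eta d)-G(w)=\int_0^\infty e^{-u}e_w(u)\frac{du}u,\qquad r(w)=(1+\eta d)\int_0^\infty e^{-u}e_w(u)\,du.$$
Since $0\le e_w(u)\le\sum_i\psi(u\eta w_i)$, inequality (6) justifies dominated convergence. Uniformly over vectors with a bounded number of bounded entries, we get
$$r(w)=\big(\gamma\Gamma(\gamma)\|w\|_\gamma^\gamma+o(1)\big)\psi(\eta),\qquad I(w)=\big((\gamma-1)\Gamma(\gamma)\|w\|_\gamma^\gamma+o(1)\big)\psi(\eta).\tag{10}$$

If all entries of $w$ are at most $1$, concavity of $\varphi$ and convexity of $\psi$ give $e_w(u)\le d\,\psi(u\eta)e^{-d\varphi(u\eta)}$. Also
$$\eta d\,e^{-d\varphi(u\eta)}\le\eta/\varphi(u\eta)\le C(1+1/u).$$
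By (6), it follows that
$$0\le r(A')\le CD\,\psi(\eta).\tag{11}$$

*The second tree.* Under $\tilde P$, draw the clusters independently with density $\rho=R(A')/R(1)$ relative to their law under $P$. Bounded martingale convergence gives $\mathbf E\rho=1$, and $\rho\le1/R(1)\le1+\eta$.

Subtract $\eta DR(A')=1+r(A')-R(A')$ from $\eta R(1)=1+r(1)-R(1)$ and take expectations. This gives
$$\eta R(1)\big(1-\mathbf E[\rho D]\big)=r(1)-\mathbf Er(A').$$
By (9)–(11) and dominated convergence,
$$1-\mathbf E[\rho D]\sim\gamma\Lambda\,\mathbf E\tau.$$

Let $q_t$ be the expected exit weight of a cluster at relative depth $t$ under $\tilde P$. Put $\lambda=(1-\varepsilon)\gamma\Lambda$. For large $m$,
$$\sum_tq_te^{\lambda t}\le\mathbf E[\rho D]+(1+\eta)(\mathbf Ee^{\lambda\tau}-1)\le1.$$
By induction on $t$, the cluster tops at depth $t$ have expected total weight at most $e^{-\lambda t}$. The vertices of one cluster at relative depth $t$ have expected relative weight at most $2\Pr(\tau>t)$. Hence
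$$\tilde{\mathbf E}Z_T\le2\sum_{t\le T}e^{-\lambda(T-t)}\Pr(\tau>t)\le Ce^{-\lambda T}.\tag{12}$$

*The information in a query.* It remains to show that exploring clusters partially yields asymptotically no more information per query than exploring them fully.

Consider a cluster whose top the estimator has queried, and let $N$ count the queries made in it. Let $w$ list the relative weights of its discovered exits and of its discovered but unqueried vertices. The likelihood ratio $d\tilde P/dP$ of the transcript is the product of $R(w)/R(1)$ over these clusters.

Condition on a given vertex being a queried cluster top. Its subtree still has law $P$, and optional stopping gives $\mathbf EG(w)=G(1)$. The contribution of this cluster to $\mathrm{KL}$ is therefore
$$\log R(1)-\mathbf E\log R(w)=I(1)-\mathbf EI(w).\tag{13}$$

Put $\mu=JK/m$ and $Y=\|A'\|_\gamma^\gamma+\mu|\text{cluster}|$. By (9), $\mathbf EY=1$. For an unqueried cluster vertex of weight $x>1$, let $V(x)$ be the expected contribution of its subtree to $Y$. For an exit of weight $x\le1$, put $V(x)=x^\gamma$.

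We claim that $V(x)\le x^\gamma$ also for $x>1$. Starting from that vertex, repeatedly replace a vertex of weight $x'>1$ by its own exits, and pay $\mu$ for each vertex of its own cluster. By (9), each replacement changes the sum of $\gamma$th powers plus the payments by $J\,\mathbf E\tau\,(1-x'^\gamma)\le0$ in expectation. The process ends almost surely, because (1) and $\mathbf E\xi<0$ show that it visits finitely many vertices in expectation. Its final value is the contribution to $Y$, so Fatou's lemma proves the claim.

Now
$$\sum_iV(w_i)=\mathbf E[Y\mid\text{transcript}]-\mu N.$$
The left side is nonnegative and at most a conditional expectation of $Y$. It is thus uniformly integrable over all estimators and all $m$ and $T$. Let $\mathcal B$ be the event that the cluster has at most $n$ vertices. For $n$ large enough, depending only on $\varepsilon$ and the law of $A$,
$$\mathbf E\big[\|w\|_\gamma^\gamma;\mathcal B\big]\ge\mathbf E\Big[\sum_iV(w_i);\mathcal B\Big]\ge1-\mu\,\mathbf EN-\varepsilon.$$
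Apply (10) on $\mathcal B$, and use $I\ge0$ elsewhere. Then (13) is at most
$$(\gamma-1)\Gamma(\gamma)\psi(\eta)\big(\mu\,\mathbf EN+\varepsilon+o(1)\big).$$

Sum over clusters. The expected numbers of queries and of queried tops are both at most $mT$, and $\mu m=JK$. Therefore
$$\mathrm{KL}\le\big(\gamma-1+O(\varepsilon)+o(1)\big)\Lambda T.$$
Combining this with (12) and Lemma 3 for $s=1$ gives
$$\Delta_m^*\ge\big(\gamma-(\gamma-1)-O(\varepsilon)-o(1)\big)\Lambda.$$
Since $\varepsilon$ is arbitrary, $\Delta_m^*\ge(1-o(1))\Lambda$. This completes the proof of Theorem 2. ∎
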